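# The Equation Approach to Optimization over Symmetric Cones with an Arbitrary Penalty Constant

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the constrained optimization problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\in K, \tag{1}$$

where $f,g$ are twice continuously differentiable on $R^n$ and $K$ is the product of $\{0\}\subset R^p$ with the negative of a symmetric cone. This covers equality, inequality, second-order cone and semidefinite constraints. Following Fletcher [8], one may insert a multiplier function $u(x)$ into the augmented Lagrangian $L(x,u,C)$. Tapia [18] and Nguyen Dinh Hoa [12] proposed to find the critical (Kuhn–Tucker) points from the resulting $n$ equations

$$\nabla_xL(x,u(x),C)=0. \tag{2}$$

The paper [12] treats equalities and inequalities. It assumes that the gradients of the active and violated constraints are independent at every point of $R^n$. Its Theorem 3.1 concerns a compact set whose only critical point satisfies strict complementarity and the second order sufficient condition. For large $C$, (2) has no other solution in this set. Its Propositions 5.2 and 6.2 give special multiplier functions with the property

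(e) *For every $C>0$ the solutions of* (2) *are exactly the critical points of* (1).

Its Theorems 7.1 and 7.2 concern Newton and secant methods, with strict complementarity and large $C$.

André and Silva [2] later studied the same equation with the multiplier function of Glad and Polak [11]. Andreani, Fukuda and Silva [3] used Lucidi's function [13], which needs independence only on the feasible set, and removed strict complementarity. Fukuda, Silva and Fukushima [10] treated second-order cones; for related semidefinite constructions see [9]. For general constraints these works obtain exactness on bounded sets and for sufficiently large $C$. We shall see that the multiplier functions of [10], [11], [13] do not have property (e). Exact equations of another kind, as in [1], require the solution of a constrained subproblem at each point.

Our main result, Theorem 4.2, gives a multiplier function $w(x)$ for problem (1) such that, **for every $C>0$ and with no constraint qualification, the solutions of (2) are the critical points together with the infeasible points at which both $f$ and $\operatorname{dist}(g,K)^2$ are stationary.** Hence (e) holds whenever there are no points of the second kind.

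The function $w$ is given by a formula and is locally Lipschitz at all *regular* points. These are the nondegenerate feasible points and the infeasible points that are not stationary for $\operatorname{dist}(g,K)^2$. Elsewhere $w$ may be discontinuous, and at degenerate feasible points its definition involves a selection.

Section 2 fixes the notation. In Section 3 we replace the second order and strict complementarity assumptions of Theorem 3.1 of [12] by a necessary and sufficient condition. Section 4 contains the main result, and Section 5 examines its limits. In Sections 6 and 7 we consider a nondegenerate critical point satisfying the strong second order sufficient condition. For data with Lipschitz second derivatives we obtain local $Q$-quadratic convergence of a Newton method and local $Q$-superlinear convergence of structured secant methods, for every $C>0$ and without strict complementarity.

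**II. The Lagrange multiplier function.** Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathbb V_+$. The basic examples are $R^l$ with the componentwise product and the symmetric matrices with $y\circ z=(yz+zy)/2$. We identify $Y=R^p\times\mathbb V$ isometrically with $R^m$, write $y=(y',y'')$, and put

$$K=\{0\}\times(-\mathbb V_+),\qquad K^\circ=R^p\times\mathbb V_+,\qquad J(y)z=y\circ z=(0,\,y''\circ z'').$$

Powers refer to this product. The projections of $y$ on $K^\circ$ and $K$ are denoted by $y_+$ and $y_-$, so that $y=y_++y_-$. For numbers, $a_+=\max\{a,0\}$ and $a_-=\min\{a,0\}$.

We use the following facts ([7], Chapters III and IV).

- The form $\langle y\circ z,u\rangle$ is symmetric in its three arguments.
- Each $y''$ equals $\sum\lambda_ic_i$ for some Jordan frame $\{c_i\}\subset\mathbb V_+$, and $(y_\pm)''=\sum(\lambda_i)_\pm c_i$.
- A frame determines an orthogonal decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. Multiplication by $\sum\alpha_ic_i$ acts on $\mathbb V_{ij}$ as the number $(\alpha_i+\alpha_j)/2$.

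Vectors $k\in K$ and $v\in K^\circ$ are *complementary* if $\langle k,v\rangle=0$. In this case $v=(v+k)_+$ and $k=(v+k)_-$. They therefore have a common frame, and $k\circ v=0$. For $y\in K$ and $v\in K^\circ$ these facts give

$$\ker J(y)=\ker J(y^2),\qquad \langle y,v\rangle=0\iff\langle y^3,v\rangle=0\iff y\circ v=0. \tag{3}$$

Here the first equivalence holds because $\lambda_i\le0$ and $\langle c_i,v''\rangle\ge0$. For the second, use also $\langle y^3,v\rangle=\langle y^2,y\circ v\rangle$.

We often omit the argument $x$. Let $A=\nabla g(x)$ be the $n\times m$ matrix of gradients, and let $q=Ag_+$ be the gradient of $\frac12\operatorname{dist}(g,K)^2$. Put

$$F(x,u)=f+\langle u,g\rangle,\qquad L(x,u,C)=f+\frac1{2C}\big(\|(u+Cg)_+\|^2-\|u\|^2\big).$$

Then $\nabla_xL(x,u,C)=\nabla f+A(u+Cg)_+$. A point $x$ is *critical* with multiplier $u$ if $\nabla_xF(x,u)=0$ and $g(x),u$ are complementary.

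A feasible point is *regular* if $A$ is injective on $\ker J(g)$. This is constraint nondegeneracy; for equalities and inequalities it means independence of the active gradients. A feasible point is *qualified* if $Av\ne0$ for every nonzero $v$ complementary to $g$. This is Robinson's (Mangasarian–Fromovitz) condition. An infeasible point is called both regular and qualified if $q\neq0$. Every regular point is qualified.

DEFINITION 2.1. A function $u:R^n\to Y$ is a *Lagrange multiplier function* if its value at each critical point is a multiplier and it is continuously differentiable near each regular critical point.

Under the assumption of [12] all points are regular, and this is the definition used there. Denote by $(1_r)$ the problem (1) with the shifted constraint $g(x)-r\in K$.

PROPOSITION 2.1. *Let $x^*$ be a regular critical point with multiplier $u^*$, and let $H=\nabla^2_{xx}F(x^*,u^*)$. The function*

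$$\omega(x,r)=-\big[A^TA+J((g-r)^2)\big]^{-1}A^T\nabla f$$

*is continuously differentiable in a neighborhood of $(x^*,0)$. If $(x,r)$ lies in this neighborhood and $x$ is critical for $(1_r)$, then its only multiplier is $\omega(x,r)$. The derivative of $\omega(\cdot,0)$ at $x^*$ is*

$$W=-\big[A^TA+J(g^2)\big]^{-1}\big(A^TH+2J(u^*)J(g)A^T\big). \tag{4}$$

Proof. The matrix in brackets is positive definite at $(x^*,0)$ by regularity and (3). Again by (3), any multiplier $v$ of $(1_r)$ satisfies

$$A^T\nabla_xF(x,v)+(g-r)^2\circ v=0,$$

which is the equation defining $\omega$. Differentiating this equation at $x^*$, where $\nabla_xF=0$, gives (4). ∎

**III. The equation approach with an arbitrary multiplier function.** Consider the following condition at a critical point $x^*$:

(c) *There are $c,\varepsilon>0$ such that every critical point $x$ of $(1_r)$ with $\|x-x^*\|\le\varepsilon$ and $\|r\|\le\varepsilon$ satisfies $\|x-x^*\|\le c\|r\|$.*

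THEOREM 3.1. *Let $S$ be a compact set of qualified points. Suppose that $x^*$ is the only critical point in $S$, and that it is regular, with multiplier $u^*$.*

(i) *Assume* (c). *Let $u$ be bounded on $S$ and satisfy $u(x)-u^*=O(\|x-x^*\|)$. Then for all large $C$ the only solution of* (2) *in $S$ is $x^*$.*

(ii) *Assume that* (c) *fails and that $x^*$ is interior to $S$. Then there is a continuously differentiable $u$ with $u(x^*)=u^*$ for which* (2) *has solutions in $S\setminus\{x^*\}$ with arbitrarily large $C$.*

Proof. (i) Clearly $x^*$ is a solution. Suppose that $x^j\in S\setminus\{x^*\}$ solves (2) with $C_j\to\infty$, and that $x^j\to\bar x$. As is usual for multiplier methods [4], we view $x^j$ as a critical point of a shifted problem. Put

$$v^j=(u(x^j)+C_jg(x^j))_+,\qquad r^j=(v^j-u(x^j))/C_j.$$

Then $C_j(g(x^j)-r^j)=(u(x^j)+C_jg(x^j))_-$. Hence $x^j$ is critical for $(1_{r^j})$, with multiplier $v^j$.

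Both $r^j$ and $v^j/C_j$ tend to $g(\bar x)_+$. Dividing (2) by $C_j$ we get $q(\bar x)=0$. Thus $\bar x$ is feasible and $r^j\to0$. The sequence $v^j$ is bounded, for otherwise a limit point of $v^j/\|v^j\|$ would show that $\bar x$ is not qualified. So $\bar x$ is critical, and $\bar x=x^*$. By Proposition 2.1 and (c),

$$C_j\|r^j\|=\|\omega(x^j,r^j)-u(x^j)\|=O(\|x^j-x^*\|+\|r^j\|)=O(\|r^j\|).$$

Therefore $r^j=0$ for large $j$. Now (c) gives $x^j=x^*$, a contradiction.

(ii) There are critical points $x^j$ of $(1_{r^j})$ with $e_j=\|x^j-x^*\|>0$, $e_{j+1}\le e_j/2$ and $r^j=o(e_j)$. Choose $C_j\to\infty$ with $C_jr^j=o(e_j)$, and let $v^j=\omega(x^j,r^j)$. Then

$$\eta^j=v^j-C_jr^j-u^*-W(x^j-x^*)=o(e_j).$$

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. Set

$$u(x)=u^*+W(x-x^*)+\sum_j\chi\big(4(x-x^j)/e_j\big)\,\eta^j.$$

The terms of the sum have disjoint supports, and their derivatives tend uniformly to zero. So $u$ is continuously differentiable. Finally, $u(x^j)+C_jg(x^j)=v^j+C_j(g(x^j)-r^j)$, whose projection on $K^\circ$ is $v^j$. Thus $x^j$ solves (2) with $C=C_j$. ∎

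By Proposition 6.1 below, the assumptions of Theorem 3.1 of [12] imply (c). Condition (c) can also hold at singular solutions, as in the minimization of $x_1^4$ subject to $x_2=0$.

**IV. The Lagrange multiplier function for problems with conic constraints.** We now construct a function for which neither (c), nor compactness, nor a large $C$ is needed. Put

$$N=A^TA+J(g_-^2),\qquad \tau=\big(\|g_+\|^2-\lambda_{\min}(N)\big)_+ .$$

The matrix $J(g_-^2)$ is positive semidefinite and annihilates $g_+$. Also $0\le\tau\le\|g_+\|^2$.

*At a feasible point*, $w(x)$ is a solution of

$$Nw=-A^T\nabla f. \tag{5}$$

A solution exists because $\ker N\subset\ker A$. It is unique if $x$ is regular. Otherwise we select a solution in $K^\circ$ if there is one, and any solution if there is not.

*At an infeasible point*, $N+\tau I$ is positive definite and $P=I-A(N+\tau I)^{-1}A^T$ is positive semidefinite. We set

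$$t=\frac{(-q^TP\nabla f)_+}{q^TPq},\qquad z=-(N+\tau I)^{-1}A^T(\nabla f+tq),\qquad w(x)=z+tg_+, \tag{6}$$

with $t=0$ if $Pq=0$.

For inequalities, (5) is formula (47) of [12] with $a=1$, $b=0$. Adding a multiple of $I$ at infeasible points is Lucidi's idea [13]. The changes are the correction $t$ and the use of $J(g_-^2)$ where [10] uses $J(g)^2$.

At feasible points put $t=0$ and $z=w$. Then at every point

$$A^T\nabla_xF(x,w)+g_-^2\circ w+\tau z=0,\qquad t\ge0,\qquad \tau\langle z,g_+\rangle\le0, \tag{7}$$

and the last inequality is an equality if $t>0$. Indeed, the equation restates (5) or (6). At an infeasible point we have $\nabla_xF(x,w)=P(\nabla f+tq)$. Taking the inner product of the equation with $g_+$ gives $\tau\langle z,g_+\rangle=-q^TP(\nabla f+tq)$, and the remaining assertions follow from the choice of $t$.

We shall also use the quadratic form

$$Q_x(d)=d^TNd+\tau\operatorname{dist}(d,\operatorname{span}g_+)^2 .$$

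Its matrix is continuous in $x$, since $\tau$ is continuous and vanishes on the feasible set.

PROPOSITION 4.1. *The form $Q_x$ is positive definite if and only if $x$ is regular. The function $w$ is a Lagrange multiplier function, and it is locally Lipschitz on the open set of regular points. Near a regular critical point $x^*$,*

$$w(x)=\omega(x,0)+O(\|x-x^*\|^2). \tag{8}$$

Proof. For feasible $x$ the first assertion follows from (3). Let $x$ be infeasible. If $q=0$, then $Q_x(g_+)=0$. Conversely, suppose $Q_x(d)=0$ with $d\ne0$. Then $N$ is singular, so $\tau>0$ and $d$ is a multiple of $g_+$. Since $Ad=0$, we get $q=0$.

Let $x$ be critical. By (3), every multiplier solves (5). Hence $w\in K^\circ$, and $w$ differs from a multiplier by an element of $\ker N=\ker A\cap\ker J(g)$. By (3), $w$ is a multiplier.

Near a regular feasible point we have $\tau=0$, so (7) gives $w=-N^{-1}A^T\nabla f$. A continuously differentiable scalar function, applied to the eigenvalues, defines a continuously differentiable map of $\mathbb V$ [17]. Hence $g_-^2$ and $w$ are continuously differentiable there. The identity $g_-^2=g^2-g_+^2$ gives (8).

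Near a regular infeasible point, (7) says that $w$ is a stationary point of

$$\psi_x(u)=\|\nabla f+Au\|^2+\langle u,g_-^2\circ u\rangle+\tau\operatorname{dist}\big(u,\{sg_+:s\ge0\}\big)^2 .$$

The function $\psi_x-Q_x$ is convex, so $\psi_x$ is strongly convex, locally uniformly in $x$. Its gradient is locally Lipschitz in $(x,u)$. Therefore its minimizer is locally Lipschitz in $x$. ∎

From now on we write

$$\Phi_C(x)=\nabla_xL(x,w(x),C),\qquad v=(w+Cg)_+,\qquad d=w-v .$$

THEOREM 4.2. *For every $x\in R^n$ and every $C>0$,*

$$\|\Phi_C(x)\|^2\ \ge\ \|\nabla_xF(x,w)\|^2+d^TNd+2\tau\|d+Cg_+\|^2+2C\,|\langle g_-^3,v\rangle| . \tag{9}$$

*Moreover, $\Phi_C(x)=0$ if and only if either $x$ is a critical point, or $x$ is infeasible and $\nabla f(x)=q(x)=0$.*

Proof. Let $k=(w+Cg)_-$. Then $k,v$ are complementary and $d=k-Cg$. In particular,

$$\|d\|\ge\operatorname{dist}(Cg,K)=C\|g_+\|. \tag{10}$$

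Since $\Phi_C=\nabla_xF(x,w)-Ad$, the equation in (7) gives

$$\|\Phi_C\|^2=\|\nabla_xF(x,w)\|^2+\|Ad\|^2+2\langle d,g_-^2\circ w\rangle+2\tau\langle d,z\rangle . \tag{11}$$

Consider the third term. We have $\langle k,g_-^2\circ v\rangle=\langle k\circ v,g_-^2\rangle=0$ and $g\circ g_-^2=g_-^3\in K$. Therefore

$$\langle d,g_-^2\circ w\rangle=\langle d,g_-^2\circ d\rangle+\langle k-Cg,\,g_-^2\circ v\rangle=\langle d,g_-^2\circ d\rangle+C|\langle g_-^3,v\rangle| .$$

For the fourth term put $a=d+Cg_+=k-Cg_-$. Then $z-a=v-(t+C)g_+$, and so

$$\langle a,z-a\rangle=-(t+C)\langle k,g_+\rangle-C\langle g_-,v\rangle\ge0 .$$

Together with the last inequality of (7), this gives

$$\tau\langle d,z\rangle=\tau\langle a,z\rangle-C\tau\langle g_+,z\rangle\ge\tau\|a\|^2 .$$

Substitution in (11) proves (9).

Suppose that $\Phi_C(x)=0$. Then $\nabla f+Av=0$, and all terms on the right of (9) vanish.

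If $x$ is feasible, then $\langle g^3,v\rangle=0$. By (3), $x$ is critical with multiplier $v$.

If $x$ is infeasible, then $d\ne0$ by (10), while $Nd=0$. Thus $\tau>0$ and $d=-Cg_+$. From $Ad=0$ we get $q=0$. Since $\nabla_xF(x,w)=0$, the equation in (7) becomes $(J(g_-^2)+\tau I)z=0$. Hence $z=0$ and $\nabla f=-Aw=-tq=0$.

Conversely, at a critical point $w$ is a multiplier, so $v=w$ and $\Phi_C=0$. At an infeasible point with $\nabla f=q=0$, formula (6) gives $w=0$, so $\Phi_C=Cq=0$. ∎

In particular, (e) holds in each of the following cases:

- all infeasible points are regular, as they are under the assumption of [12];
- $g$ is affine and the problem is feasible, since $\|g_+\|^2$ is then convex with minimum zero;
- $f$ has no stationary point, for instance when $f$ is linear and nonconstant.

The selection in (5) was used only to show that degenerate critical points solve (2). The rest of the theorem holds for any solution of (5).

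Inequality (9) also controls approximate solutions, even at qualified points where $w$ is discontinuous.

COROLLARY 4.3. (i) *On each compact set of regular points there is a constant $c$, independent of $C>0$, such that*

$$c^{-1}\|\Phi_C(x)\|\le\|\nabla_xF(x,w)\|+\|w-(w+Cg)_+\|\le c\,\|\Phi_C(x)\| .$$

(ii) *Let $x^j\to\bar x$, $\inf C_j>0$ and $\Phi_{C_j}(x^j)\to0$. If $\bar x$ is qualified, then it is critical.*

Proof. The right side of (9) is at least $\|\nabla_xF\|^2+Q_x(d)$. Together with Proposition 4.1 and $\Phi_C=\nabla_xF-Ad$, this proves (i).

If $\bar x$ in (ii) were infeasible, it would be regular, and (i) would contradict (10). So $\bar x$ is feasible. Along the sequence we have $\nabla f+Av^j\to0$ and, by (9), $\langle g_-^3,v^j\rangle\to0$. If $v^j$ were unbounded, then by (3) a limit point of $v^j/\|v^j\|$ would contradict the qualification. So $v^j$ has a limit point, and by (3) it is a multiplier at $\bar x$. ∎

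**V. The limits of condition (e).** Some exception in Theorem 4.2 is unavoidable: an infeasible point with $\nabla f=0$ and $A=0$ solves (2) for every $u$. Continuity at the infeasible zeros of $q$ cannot be required in general either.

PROPOSITION 5.1. *Let $B$ be a closed ball of infeasible points. Suppose that $q$ has no zero on its boundary and has nonzero Brouwer degree on $B$. If $u$ is continuous on $B$, then* (2) *has a solution in $B$ for every large $C$.*

Proof. The maps $C^{-1}\nabla f+A(g+C^{-1}u)_+$ converge to $q$ uniformly on $B$. For large $C$ they therefore have the same degree. ∎

At points where it is defined, each multiplier function of [10], [11], [13] has the form

$$u=-(A^TA+D)^{-1}A^T\nabla f, \tag{12}$$

where $D$ depends on $g(x)$. The matrices $D$ that admit no false solutions can be described completely.

PROPOSITION 5.2. *Fix $y\in Y$, $C>0$ and a symmetric positive semidefinite $D$. If $y\in K$, suppose that $Dv=0$ for all $v$ complementary to $y$. The following are equivalent.*

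(i) *For every problem* (1) *and every $x$ with $g(x)=y$ and $A^TA+D$ invertible, equation* (2) *with the multiplier* (12) *implies that $x$ is critical.*

(ii) *$Dy\in K$, and $\langle k,Dv\rangle\ge0$ for all complementary $k\in K$, $v\in K^\circ$.*

*These conditions imply $Dy_+=0$.*

The second part of (ii) is the cross-positivity of $-D$ in the sense of [15].

Proof. Assume (ii). Put $v=(u+Cy)_+$, $k=(u+Cy)_-$ and $d=u-v=k-Cy$. Equations (2) and (12) give $(A^TA+D)d=-Dv$. Since $\langle d,Dv\rangle\ge0$, we get $d=0$. Thus $Cy=k$, and $x$ is critical.

Assume that (ii) fails. Then $\langle k-Cy,Dv\rangle<0$ for some complementary $k,v$: take $k=0$ if $Dy\notin K$, and otherwise enlarge $k$ in a pair violating (ii). Put $d=k-Cy$ and $u=v+d$. After multiplying $v$ by a large number we have $\langle d,Du\rangle<0$. Hence there is a symmetric positive definite $R$ with $Rd=-Du$.

Take $n=m$ and affine data with $g(x)=y$, $A=R^{1/2}$ and $\nabla f=-Av$. Then $(R+D)u=Rv$, so (12) holds. Also $(u+Cy)_+=v$, so (2) holds. If $x$ were critical, its multiplier would be $v$, because $A$ is injective. This would give $Dv=0$, which is false.

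Finally, (ii) gives $0\ge\langle Dy,y_+\rangle\ge\langle Dy_+,y_+\rangle$, so $Dy_+=0$. ∎

The matrices of [11] and [13] have $Dy_+\ne0$ when an inequality is violated. The matrix $J(y)^2$ of [10] fails even at feasible points. Take the symmetric matrices of order two with the trace inner product; their cone is the second-order cone of $R^3$. For

$$y=-\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad v=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad k=-\begin{pmatrix}0&0\\0&1\end{pmatrix}$$

we find $\langle k,J(y)^2v\rangle=-1/2$. So for each of these functions and each $C>0$, there is a problem with affine data and injective $A$ on which (2) has a false solution.

**VI. The derivative of the equation.** Let $\partial\Pi(\zeta)$ be Clarke's generalized Jacobian of $\Pi(\zeta)=\zeta_+$. Each $V\in\partial\Pi(\zeta)$ is symmetric, satisfies $0\preceq V\preceq I$, and is the identity on $R^p$. The map $\partial\Pi$ is upper semicontinuous with compact values. The projection is strongly semismooth [17]: for fixed $\zeta^*$,

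$$\zeta_+-\zeta^*_+=V(\zeta-\zeta^*)+O(\|\zeta-\zeta^*\|^2)\qquad\text{for } V\in\partial\Pi(\zeta),\ \zeta\to\zeta^*. \tag{13}$$

In this section all data are evaluated at a regular critical point $x^*$. Put $\Gamma=J(g)$, $U=J(u^*)$ and $\zeta^*=u^*+Cg$. The role of the derivative of $\Phi_C$ is played by the matrices

$$M(V)=H+AV(W+CA^T),\qquad V\in\partial\Pi(\zeta^*).$$

The *strong second order sufficient condition* requires

$$h^THh-\langle A^Th,\Gamma^\dagger UA^Th\rangle>0 \tag{14}$$

for all $h\ne0$ with $(A^Th)'=0$ and $UA^Th\in\operatorname{range}\Gamma$. Here $\Gamma^\dagger$ is the pseudoinverse. For semidefinite constraints this is the condition of Sun [16]. For equalities and inequalities $\Gamma^\dagger U=0$, and under strict complementarity (14) is the second order condition of [12].

PROPOSITION 6.1. *Let $C>0$ be arbitrary.*

(i) *For $V\in\partial\Pi(\zeta^*)$, we have $M(V)h=0$ if and only if there is $\xi\in Y$ with*

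$$Hh+A\xi=0,\qquad \xi=V(\xi+CA^Th). \tag{15}$$

(ii) *If* (14) *holds, then all the matrices $M(V)$ are invertible.*

(iii) *If all the matrices $M(V)$ are invertible, then* (c) *holds.*

System (15) is the linearized Kuhn–Tucker system. Thus (i) says that eliminating the multiplier creates no singularity, whatever the value of $C$.

Proof. Differentiate $\zeta_+\circ\zeta_-=0$ where possible, and pass to limits and convex combinations. This gives

$$C\,\Gamma V+U(I-V)=0. \tag{16}$$

In a common frame, $g''$ and $(u^*)''$ have eigenvalues $\lambda_i\le0$ and $\mu_i\ge0$ with $\lambda_i\mu_i=0$. So $\Gamma$ and $U$ commute, and $\Gamma U\preceq0$.

If $\lambda_i+\lambda_j<0$, then (16) and the symmetry of $V$ show that $V$ acts on $\mathbb V_{ij}$ as the number

$$\frac{\mu_i+\mu_j}{\mu_i+\mu_j-C(\lambda_i+\lambda_j)} .$$

Hence $V$ commutes with the orthogonal projection $E$ onto $\ker\Gamma$. The displayed number is zero when $\lambda_i\lambda_j\ne0$. Since $2\Gamma^2-J(g^2)$ acts on $\mathbb V_{ij}$ as $\lambda_i\lambda_j$, we obtain

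$$J(g^2)V=2\Gamma^2V. \tag{17}$$

(i) For any $h$ and $\xi$ put $\eta=V(\xi+CA^Th)$. By (16),

$$UA^Th=-\Gamma\eta-C^{-1}U(\xi-\eta). \tag{18}$$

By (4), $N(\xi-Wh)=A^T(Hh+A\xi)+J(g^2)\xi+2\Gamma UA^Th$. Inserting (18) and using (17), we get

$$N(\xi-Wh)=A^T(Hh+A\eta)+\big(N-2C^{-1}\Gamma U\big)(\xi-\eta). \tag{19}$$

The last matrix is positive definite. If $M(V)h=0$, take $\xi=Wh$. Then $Hh+A\eta=0$, and (19) gives $\xi=\eta$, which proves (15). Conversely, if (15) holds, then $\eta=\xi$ and (19) gives $\xi=Wh$. Hence $M(V)h=0$.

(ii) We adapt the argument of [16]. Let (15) hold, and put $b=A^Th$ and $\theta=\xi+Cb$. Then $\xi=V\theta$ and $Cb=(I-V)\theta$. Consequently $b'=0$, and

$$C\langle Eb,E\xi\rangle=\langle(I-V)E\theta,VE\theta\rangle\ge0 .$$

By (18), $Ub=-\Gamma\xi$. So $Ub\in\operatorname{range}\Gamma$ and $(I-E)\xi=-\Gamma^\dagger Ub$. It follows that

$$0=h^THh+\langle b,\xi\rangle\ge h^THh-\langle b,\Gamma^\dagger Ub\rangle .$$

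By (14), $h=0$.

(iii) If (c) fails, take $x^j,r^j,v^j,e_j$ as in the proof of Theorem 3.1(ii). By Proposition 2.1, a subsequence of $(x^j-x^*,v^j-u^*)/e_j$ converges to some $(h,\xi)$ with $\|h\|=1$. We have

$$\nabla_xF(x^j,v^j)=0,\qquad v^j=\big(v^j+C(g(x^j)-r^j)\big)_+ .$$

Subtract the same equations at $(x^*,u^*)$, divide by $e_j$, and use (13). Along a further subsequence we obtain (15) for some $V\in\partial\Pi(\zeta^*)$. By (i), $M(V)$ is singular. ∎

**VII. The algorithm and conclusion.** Let $x^*$ be a regular critical point satisfying (14), and suppose first that strict complementarity holds. Then $\Phi_C$ is continuously differentiable near $x^*$. By Proposition 6.1 its derivative at $x^*$ is invertible for every $C>0$. The classical results on Newton's and Broyden's methods [5] need only this and the Lipschitz condition (52) of [12]. So the assertions about these two methods in Theorems 7.1 and 7.2 of [12] hold for $\Phi_C$ with no lower bound on $C$.

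For the Davidon–Fletcher–Powell (DFP) and Broyden–Fletcher–Goldfarb–Shanno (BFGS) methods, the proof in [12] rests on the symmetry of this derivative (its Lemmas 5.3 and 6.3). That symmetry can fail. For $f=\frac12x_1^2+x_1x_2+x_2^2$ with the constraint $x_2=0$, formula (36) of [12] gives the map $(x_1+x_2,\ (b+C)x_2)$. We therefore apply the updates to the Hessian of $F$. This also removes the need for strict complementarity.

ALGORITHM

Step 0: Choose $C>0$, $x^0$ and $B_0$. Set $k:=0$.

Step 1: Stop if $\Phi_C(x^k)=0$. Otherwise, with all data evaluated at $x^k$, choose $V_k\in\partial\Pi(w+Cg)$ and put

$$W_k=-N^{-1}\big(A^TB_k+2J(w)J(g)A^T\big),\qquad M_k=B_k+AV_k(W_k+CA^T),$$

$$s^k=-M_k^{-1}\Phi_C(x^k),\qquad x^{k+1}=x^k+s^k .$$

Step 2: Choose $B_{k+1}$, set $k:=k+1$, and go to Step 1.

In the *Newton method*, $B_k=\nabla^2_{xx}F(x^k,w(x^k))$. The *secant methods* use first derivatives only. They fix a symmetric matrix $G$ and take

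$$y^k=\nabla_xF(x^{k+1},w(x^{k+1}))-\nabla_xF(x^k,w(x^{k+1})),$$

$$B_{k+1}=\mathscr B(s^k,\ y^k+Gs^k,\ B_k+G)-G,$$

where $\mathscr B(s,y,B)$ is one of

$$\mathscr B_{\rm B}=B+\frac{(y-Bs)s^T}{s^Ts},\qquad \mathscr B_{\rm BFGS}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts},$$

$$\mathscr B_{\rm DFP}=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}.$$

For DFP and BFGS we require $B_0$ to be symmetric and $H+G$ to be positive definite; a large multiple of $I$ will serve as $G$. Broyden's update does not depend on $G$.

THEOREM 7.1. *Let $x^*$ be a regular critical point near which the second derivatives of $f,g$ are Lipschitz, and let $C>0$. Assume* (14), *or more generally that all the matrices $M(V)$ are invertible.*

(i) *If $x^0$ is close enough to $x^*$, the Newton method is well defined and converges $Q$-quadratically to $x^*$.*

(ii) *If $(x^0,B_0)$ is close enough to $(x^*,H)$, each of the three secant methods is well defined and converges $Q$-superlinearly to $x^*$.*

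*In both cases the method may instead stop at $x^*$.*

Proof. We combine Proposition 6.1 with the arguments of [14] and [5]. Write $e^k=x^k-x^*$ and $A_*=\nabla g(x^*)$. If $(x^k,B_k)$ is near $(x^*,H)$, then $M_k$ is near the compact set of invertible matrices $M(V)$. Hence $M_k^{-1}$ exists and is uniformly bounded.

The derivative of $\omega$ is now Lipschitz, so (8) gives $w(x^k)-u^*=We^k+O(\|e^k\|^2)$. By (13),

$$\Phi_C(x^k)=\big[H+A_*V_k(W+CA_*^T)\big]e^k+O(\|e^k\|^2).$$

The vector $M_ke^k$ differs from the right side by $O(\|(B_k-H)e^k\|+\|e^k\|^2)$. Thus

$$\|e^{k+1}\|\le c\big(\|(B_k-H)e^k\|+\|e^k\|^2\big). \tag{20}$$

In the Newton method $B_k-H=O(\|e^k\|)$, which proves (i).

For (ii), let $R=I$ for Broyden's update and $R=H+G$ for the other two. Put

$$S_k=R^{-1/2}(B_k-H)R^{-1/2},\qquad \hat s^k=R^{1/2}s^k/\|R^{1/2}s^k\| .$$

Choose $\varepsilon\le1/4$ so small that $\|S_k\|_F\le\varepsilon$ and $\|e^k\|\le\varepsilon$ imply (20), together with $c\|B_k-H\|\le1/2$ and $\|e^{k+1}\|\le\|e^k\|/2$. After decreasing $\varepsilon$, we claim that they also imply

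$$\|S_{k+1}\|_F^2\le\|S_k\|_F^2-\|S_k\hat s^k\|^2+c'\|e^k\| . \tag{21}$$

We have $y^k-Hs^k=O(\|e^k\|\,\|s^k\|)$. So the update is defined, and replacing $y^k$ by $Hs^k$ changes $S_{k+1}$ by $O(\|e^k\|)$. It is therefore enough to prove (21) with $y^k=Hs^k$ and $c'=0$.

Broyden's update then gives $S_{k+1}=S_k(I-\hat s^k\hat s^{kT})$, and equality holds. For the other two updates, use an orthonormal basis beginning with $\hat s^k$. In this basis

$$S_k=\begin{pmatrix}\alpha&h^T\\h&Z\end{pmatrix},\qquad S_{k+1}=\begin{pmatrix}0&0\\0&Z-\beta hh^T\end{pmatrix},$$

with $\beta=0$ for DFP and $\beta=1/(1+\alpha)\le4/3$ for BFGS. Since $\|Z\|\le1/4$ and $\|h\|\le1/4$,

$$\|S_{k+1}\|_F^2\le\|Z\|_F^2+\Big(\frac23+\frac19\Big)\|h\|^2\le\|S_k\|_F^2-(\alpha^2+\|h\|^2).$$

This proves (21).

If $\|e^0\|\le\varepsilon$ and $\|S_0\|_F^2+2c'\|e^0\|\le\varepsilon^2$, induction shows that these bounds hold for all $k$. Summing (21), we get $(B_k-H)s^k=o(\|s^k\|)$. Substituting $e^k=e^{k+1}-s^k$ in the first term of (20) gives

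$$\tfrac12\|e^{k+1}\|\le c\|(B_k-H)s^k\|+c\|e^k\|^2=o(\|e^k\|).\qquad∎$$

Such rates without strict complementarity are known for other methods of nonlinear programming [6], and superlinear convergence is known for exact penalty methods with large $C$ [3], [10]. Here the rates hold for every $C>0$, over any symmetric cone, for an equation whose entire solution set is given by Theorem 4.2. The convergence results are local; we make no claim about remote starting points.
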